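\documentclass[conference]{IEEEtran}

\usepackage{cite}
\usepackage{amssymb,amsthm}
\usepackage{mathtools}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\Integer}{\mathbb{Z}}
\newcommand{\Xf}{\mathbf{X}}
\newcommand{\Yf}{\mathbf{Y}}
\newcommand{\Zf}{\mathbf{Z}}
\newcommand{\XfN}{\Xf^{(N)}}
\newcommand{\YfN}{\Yf^{(N)}}
\newcommand{\Phat}{\widehat{P}}
\newcommand{\vxi}{{\vec \xi}}
\newcommand{\vi}{{\vec \imath}}
\newcommand{\vj}{{\vec \jmath}}
\newcommand{\vk}{{\vec k}}
\newcommand{\vm}{{\vec m}}
\newcommand{\va}{{\vec a}}
\newcommand{\expect}{\mathbb{E}}
\newcommand{\cov}{\mathrm{Cov}}
\newcommand{\euler}{\mathrm{e}}
\newcommand{\imag}{\mathrm{i}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{A Short Proof of the Error Bound\\for Spectral Factor Analysis}
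\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When noise signals are random mixtures of a few fixed sources, the covariance of their power spectra carries information about those sources.
A theorem of And\'en and Singer states that $n$ periodograms of side length $N$ determine this covariance up to an expected error of $O(n^{-1/2}+N^{-1/2})$ in each entry.
We give a short, self-contained proof.
The periodogram is a quadratic form in the underlying white noise, and we replace its diagonal part by the power spectrum.
The change is small, and the moments of the new form are easy to control.
No periodogram asymptotics, cumulants, or limit theorems are quoted, and the white noise needs only four moments.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Whitening a noisy signal requires knowledge of the noise power spectrum.
In cryo-electron microscopy, this spectrum changes from one image to the next.
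And\'en and Singer \cite{anden-singer} describe the variation by the factor model
\begin{equation}
\label{eq:model}
\Xf[\vi] = \sum_{l=1}^r a_l \Zf_l[\vi] \quad \vi \in \Integer^d,
\end{equation}
in which independent linear fields $\Zf_l$ are mixed with random coefficients $a_l$.
Their main theorem shows how to recover the mean and covariance of the resulting random power spectrum from the periodograms of $n$ copies of $\Xf$.

The proof in \cite{anden-singer}, the only one known to us, has two layers.
The first consists of lemmas on the mean and covariance of the periodogram, for which it refers to the one-dimensional theory in \cite[\S 10.3]{brockwell-davis}.
That theory treats the periodogram of white noise, bounds a remainder that links it to the periodogram of a linear process, and then transfers the covariance formula.
It must be extended to $d$ dimensions and to sums of linear fields.
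The second layer applies the central limit theorem to products of two periodogram values.
These products have degree four in the white noise, so their variance can be infinite when only four moments are assumed, and a further argument is then needed.
Moments of periodograms can also be computed from cumulants \cite{brillinger} or Edgeworth expansions \cite{fay}, but the same obstacle remains.

In this work, we replace both layers by one decomposition.
We expand the periodogram in the white noise variables and separate the squares from the cross terms.
The squares add up to the power spectrum, with a small error.
The cross terms are orthogonal, which gives their covariance at once.
They also contain each variable to the first power only, so their sum has a bounded fourth moment.
The theorem then follows from the formula for the variance of an average.

The ingredients are classical, and our contribution is the way they are combined.
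Lemma \ref{lemma:weights} is a deterministic form of Bartlett's approximation \cite{bartlett,brockwell-davis}.
Separating the diagonal of a quadratic form is standard; Giraitis and Koul \cite[Prop.~2.1]{giraitis-koul} do so for periodograms.
A small diagonal is also known to lower the moment requirements in limit theorems, as in the work of Bhansali, Giraitis, and Kokoszka \cite{bhansali} (see also \cite[Thm.~2.2]{giraitis-koul}).
The random splitting in Lemma \ref{lemma:split} is Bourgain's decoupling argument \cite{bourgain}, in the form given by Rudelson and Vershynin \cite{rudelson-vershynin}.
Everything the theorem needs is proved below.

Section \ref{sec:single} sets up the decomposition, and Section \ref{sec:factor} states and proves the theorem.
We make explicit two hypotheses that are implicit in \cite{anden-singer}: the white noise has independent entries, and the coefficients $a_l$ have eight moments.
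Section \ref{sec:assumptions}, which is not part of the proof, shows that the statement is false without either one.

\section{Single Periodogram Analysis}
\label{sec:single}

For sequences, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ denote the $\ell^2$ norm and Hermitian inner product, while $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are the $\ell^1$ and $\ell^\infty$ norms.
For random variables, $\|U\|_{L^q} = (\expect|U|^q)^{1/q}$.
Congruences are modulo $N$ in each coordinate.
Constants in $O(\cdot)$ may depend on the model, but not on $n$, $N$, the frequencies, or the realized coefficients.

\begin{definition}
\label{def:linear}
We call $\Yf:\Integer^d\to\Real$ a linear field if
\begin{equation}
\Yf[\vi] = \sum_{\vj\in\Integer^d} W[\vj]\,\psi[\vi-\vj],
\end{equation}
where the $W[\vj]$ are i.i.d.\ real variables with mean zero, variance one, and finite fourth moment, and the real kernel $\psi$ obeys $\sum_{\vm} |\psi[\vm]|\,\|\vm\|_1^{1/2} < \infty$.
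\end{definition}

Such a field has power spectrum $P_\Yf = |\widehat\psi|^2$, where $\widehat\psi(\vxi) = \sum_\vm \psi[\vm]\euler^{-2\pi\imag\langle\vxi,\vm\rangle}$.
This function is continuous, even, and $\Integer^d$-periodic.

\subsection{Fourier Weights}

We observe the restriction $\YfN$ of $\Yf$ to the box $M_N^d$, with $M_N = \{-\lceil N/2\rceil+1,\ldots,\lfloor N/2\rfloor\}$.
For $\vk\in\Integer^d$, let
\[
u_\vk[\vi] = N^{-d/2}\,\euler^{-2\pi\imag\langle\vk,\vi\rangle/N}\,\one_{\vi\in M_N^d},
\]
so that $\langle u_{\vk_1},u_{\vk_2}\rangle = \one_{\vk_1\equiv\vk_2}$.
The periodogram is
\begin{equation}
\label{eq:periodogram}
\Phat_{\YfN}[\vk] \coloneqq \Big|\sum_\vi u_\vk[\vi]\Yf[\vi]\Big|^2
= \Big|\sum_\vj g_\vk[\vj] W[\vj]\Big|^2,
\end{equation}
with weights $g_\vk[\vj] = \sum_\vm \psi[\vm]\,u_\vk[\vj+\vm]$.
Each $g_\vk$ is summable, $\overline{g_\vk} = g_{-\vk}$, and the triangle inequality gives
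\begin{equation}
\label{eq:g-size}
\|g_\vk\| \le \|\psi\|_1, \qquad \|g_\vk\|_\infty \le \|\psi\|_1 N^{-d/2}.
\end{equation}
The weights are also nearly orthogonal:

\begin{lemma}
\label{lemma:weights}
For all $\vk_1,\vk_2\in\Integer^d$,
\begin{equation}
\langle g_{\vk_1},g_{\vk_2}\rangle = \one_{\vk_1\equiv\vk_2}\,P_\Yf(\vk_1/N) + O(N^{-1/2}).
\end{equation}
\end{lemma}

\begin{proof}
The sequences $u_\vk[\,\cdot+\vm]$ and $\euler^{-2\pi\imag\langle\vk,\vm\rangle/N}u_\vk$ agree outside the symmetric difference of $M_N^d$ and $M_N^d-\vm$.
This set has at most $2\|\vm\|_1N^{d-1}$ points, and on it the difference has modulus $N^{-d/2}$.
Multiplying by $\psi[\vm]$ and summing, we get
\[
\|g_\vk - \widehat\psi(\vk/N)u_\vk\| \le \sqrt{2/N}\,\sum_\vm |\psi[\vm]|\,\|\vm\|_1^{1/2}.
\]
Both $g_\vk$ and $\widehat\psi(\vk/N)u_\vk$ have norm at most $\|\psi\|_1$.
We may therefore replace the first by the second in the inner product, at a cost of $O(N^{-1/2})$.
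\end{proof}

\subsection{Squares and Cross Terms}

We now expand the square in \eqref{eq:periodogram}.
To allow for several sources, let $(W_\alpha)$ be any countable family of independent real variables with mean zero, variance one, and $\expect W_\alpha^4\le\kappa^2$, where $\kappa\ge1$.
For a summable complex sequence $c$, put $S(c) = \sum_\alpha c_\alpha W_\alpha$.
Then
\begin{equation}
\label{eq:split}
|S(c)|^2 = \|c\|^2 + D(c) + H(c),
\end{equation}
where
\begin{align*}
D(c) &= \sum_\alpha |c_\alpha|^2 (W_\alpha^2-1), \\
H(c) &= \sum_{\alpha\ne\beta} c_\alpha\overline{c_\beta}\,W_\alpha W_\beta
\end{align*}
are real and have mean zero.
Since $\sum_\alpha|c_\alpha W_\alpha|$ lies in $L^4$, all exchanges of sums and expectations here and below are valid.

\begin{lemma}
\label{lemma:split}
For summable sequences $b$ and $c$,
\begin{gather}
\label{eq:D}
\|D(c)\|_{L^2} \le \kappa\,\|c\|_\infty\|c\|, \\
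\label{eq:HH}
\expect[H(b)H(c)] = |\langle b,c\rangle|^2 + |\langle b,\overline c\rangle|^2 - 2\sum_\alpha|b_\alpha c_\alpha|^2, \\
\label{eq:H4}
\|H(c)\|_{L^4} \le 16\kappa\,\|c\|^2.
\end{gather}
\end{lemma}

\begin{proof}
By independence, $\expect D(c)^2\le\kappa^2\sum_\alpha|c_\alpha|^4$, which gives \eqref{eq:D}.
The products $W_\alpha W_\beta$, indexed by unordered pairs of distinct indices, are orthonormal.
Hence
\[
\expect[H(b)H(c)] = \sum_{\alpha\ne\beta} b_\alpha\overline{b_\beta}\,(\overline{c_\alpha}c_\beta + c_\alpha\overline{c_\beta}).
\]
Adding and subtracting the terms with $\alpha=\beta$ gives \eqref{eq:HH}.

In particular, $\|H(c)\|_{L^2}\le\sqrt2\|c\|^2$, so \eqref{eq:split} yields
\[
\|S(c)\|_{L^4}^2 \le (1+\kappa+\sqrt2)\|c\|^2 \le 4\kappa\|c\|^2 .
\]
Form a random set $A$ of indices by tossing an independent fair coin for each index.
The event $\{\alpha\in A,\ \beta\notin A\}$ has probability $1/4$ if $\alpha\ne\beta$ and zero otherwise, so
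\[
H(c) = 4\,\expect_A\Big[S(c\one_A)\,\overline{S(c\one_{A^c})}\Big].
\]
For fixed $A$ the two factors are independent.
The $L^4$ norm of their product is thus the product of their $L^4$ norms, which is at most $4\kappa\|c\|^2$.
Minkowski's inequality gives \eqref{eq:H4}.
\end{proof}

\section{Covariance Estimation in the Factor Model}
\label{sec:factor}

\subsection{Model and Estimators}

Let $\Zf_1,\ldots,\Zf_r$ be independent linear fields with kernels $\psi_l$ and white noises $W_l$.
Only the joint law of the fields matters, so we take $W_1,\ldots,W_r$ to be independent.
Let $\va = (a_1,\ldots,a_r)$ be independent of them, with $\expect\|\va\|^8<\infty$.
The entries of $\va$ need not be independent of one another.
Given $\va$, the field $\Xf$ in \eqref{eq:model} has power spectrum
\begin{equation}
\label{eq:cond-spectrum}
P_{\Xf|\va}(\vxi) = \sum_{l=1}^r a_l^2 P_{\Zf_l}(\vxi),
\end{equation}
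and its unconditional power spectrum is $P_\Xf = \expect P_{\Xf|\va}$.

Take $n$ independent copies of the model, with fields $\Xf_s$ and coefficients $\va_s$.
The estimators of \cite{anden-singer} are
\begin{align*}
\mu_n[\vk] &= \frac1n\sum_{s=1}^n \Phat_{\XfN_s}[\vk], \\
C_n[\vk_1,\vk_2] &= \frac1n\sum_{s=1}^n \Phat_{\XfN_s}[\vk_1]\,\Phat_{\XfN_s}[\vk_2], \\
\Sigma_n[\vk_1,\vk_2] &= \frac{C_n[\vk_1,\vk_2]}{1+\delta[\vk_1,\vk_2]} - \mu_n[\vk_1]\mu_n[\vk_2],
\end{align*}
where
\begin{equation}
\delta[\vk_1,\vk_2] = \one_{\vk_1\equiv\vk_2} + \one_{\vk_1\equiv-\vk_2}.
\end{equation}
In \cite{anden-singer}, frequencies range over a half grid $M_{N,+}^d\subset M_N^d$ with one representative of each pair $\pm\vk$ modulo $N$.
On that set our $\delta$ is the one used there: it equals $2$ when $\vk_1=\vk_2\in\frac N2\Integer^d$, equals $1$ on the rest of the diagonal, and vanishes elsewhere.

\subsection{The Error Bound}

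\begin{theorem}[{And\'en and Singer \cite[Thm.~1]{anden-singer}}]
\label{theorem}
Uniformly in $\vk,\vk_1,\vk_2\in M_N^d$, the errors
\begin{align*}
\epsilon_1[\vk] &= \mu_n[\vk] - P_\Xf(\vk/N), \\
\epsilon_2[\vk_1,\vk_2] &= \Sigma_n[\vk_1,\vk_2] \\
&\quad - \cov\big[P_{\Xf|\va}(\vk_1/N),P_{\Xf|\va}(\vk_2/N)\big]
\end{align*}
satisfy
\[
\expect|\epsilon_1[\vk]| + \expect|\epsilon_2[\vk_1,\vk_2]| = O(n^{-1/2}+N^{-1/2}).
\]
\end{theorem}

\begin{proof}
Write $p_\vk = P_{\Xf|\va}(\vk/N)$, $\delta=\delta[\vk_1,\vk_2]$, and $\eta = n^{-1/2}+N^{-1/2}$.
Collect the variables $W_l[\vj]$ into one family indexed by $\alpha=(l,\vj)$.
Then $\Phat_{\XfN}[\vk] = |S(c_\vk)|^2$ with $c_\vk[l,\vj] = a_l\,g_{l,\vk}[\vj]$, where $g_{l,\vk}$ are the weights of $\Zf_l$.
By \eqref{eq:g-size}, \eqref{eq:cond-spectrum}, and Lemma \ref{lemma:weights}, we have $p_\vk = O(\|\va\|^2)$ and
\begin{gather*}
\|c_\vk\| = O(\|\va\|), \qquad \|c_\vk\|_\infty = O(\|\va\|N^{-1/2}), \\
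\langle c_{\vk_1},c_{\vk_2}\rangle = \one_{\vk_1\equiv\vk_2}\,p_{\vk_1} + O(\|\va\|^2N^{-1/2}).
\end{gather*}

Our substitute for the periodogram is
\[
Q[\vk] = p_\vk + H(c_\vk).
\]
By \eqref{eq:split}, it differs from $\Phat_{\XfN}[\vk]$ by $\|c_\vk\|^2 - p_\vk + D(c_\vk)$.
Given $\va$, this difference has $L^2$ norm $O(\|\va\|^2N^{-1/2})$ by \eqref{eq:D}, and $Q[\vk]$ has $L^4$ norm $O(\|\va\|^2)$ by \eqref{eq:H4}.
Integrating over $\va$, we obtain
\begin{equation}
\label{eq:Q-norms}
\begin{gathered}
\|\Phat_{\XfN}[\vk] - Q[\vk]\|_{L^2} = O(N^{-1/2}), \\
\|Q[\vk]\|_{L^4} = O(1).
\end{gathered}
\end{equation}
Since $H(c_\vk)$ has conditional mean zero, $\expect Q[\vk] = \expect p_\vk$.
Moreover, $\overline{c_\vk} = c_{-\vk}$, and $p_{\vk_1}=p_{\vk_2}$ whenever $\vk_1\equiv\pm\vk_2$.
The two inner products in \eqref{eq:HH} therefore supply the two terms of $\delta$, while the last sum there is $O(\|\va\|^4/N)$.
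Thus
\begin{multline}
\label{eq:Q-moments}
\expect\big[Q[\vk_1]Q[\vk_2] \,\big|\, \va\,\big] \\
= (1+\delta)\,p_{\vk_1}p_{\vk_2} + O(\|\va\|^4N^{-1/2}).
\end{multline}

It remains to average.
The Cauchy--Schwarz inequality gives
\begin{multline}
\label{eq:product}
\|UV-U'V'\|_{L^1} \le \|U-U'\|_{L^2}\|V\|_{L^2} \\
+ \|U'\|_{L^2}\|V-V'\|_{L^2}.
\end{multline}
Replace each periodogram in $\mu_n$ and $C_n$ by the corresponding copy of $Q$.
By \eqref{eq:Q-norms} and \eqref{eq:product}, this changes each entry of $\mu_n$ by $O(N^{-1/2})$ in $L^2$, and each entry of $C_n$ by $O(N^{-1/2})$ in $L^1$.
The new summands are i.i.d.\ with variance $O(1)$, again by \eqref{eq:Q-norms}, so their averages lie within $O(n^{-1/2})$ of their means in $L^2$.
Inserting these means, we find
\begin{align}
\label{eq:mu}
\|\mu_n[\vk] - \expect p_\vk\|_{L^2} &= O(\eta), \\
\label{eq:C}
\Big\|\frac{C_n[\vk_1,\vk_2]}{1+\delta} - \expect[p_{\vk_1}p_{\vk_2}]\Big\|_{L^1} &= O(\eta).
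\end{align}
The first of these bounds $\epsilon_1$.
With \eqref{eq:product}, it also gives
\begin{equation}
\label{eq:mumu}
\|\mu_n[\vk_1]\mu_n[\vk_2] - \expect p_{\vk_1}\,\expect p_{\vk_2}\|_{L^1} = O(\eta).
\end{equation}
Finally, $\epsilon_2$ is the difference of the variables in \eqref{eq:C} and \eqref{eq:mumu}.
\end{proof}

The eighth moment of $\va$ was used only to bound $\|Q[\vk]\|_{L^4}$, and hence the variance of $Q[\vk_1]Q[\vk_2]$.
Elsewhere, $\|Q[\vk]\|_{L^2}=O(1)$ is enough.
The replacement step, \eqref{eq:Q-moments}, \eqref{eq:mu}, and \eqref{eq:mumu} therefore hold as soon as $\expect\|\va\|^4<\infty$.

\section{Role of the Assumptions}
\label{sec:assumptions}

\subsection{The White Noise}

Definition \ref{def:linear} reads ``white noise'' as i.i.d.\ noise, as does the covariance result in \cite{brockwell-davis} on which \cite{anden-singer} relies.
Uncorrelated noise would not suffice.
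Let $G$ have i.i.d.\ standard Gaussian entries, and let $\tau$ be independent of $G$ and equal to $0$ or $\sqrt2$ with equal probability.
The field $\tau G$ is stationary and uncorrelated, with unit variance and finite fourth moment.
If we admitted it as a source, with $r=1$ and $a_1=1$, the covariance to be estimated would be zero.
But the same data arise from $\Zf_1=G$ and $a_1=\tau$, so by Theorem \ref{theorem} the entries of $\Sigma_n$ tend to $\mathrm{Var}[\tau^2]=1$.

On the other hand, the noise needs no moments beyond the fourth.
If $\Xf=W$ and $\expect W[\vj]^8=\infty$, then $\Phat_{\XfN}[\vk]^2$ has infinite variance for every $N$, so a variance bound cannot be applied to $C_n$ itself.
Passing to $Q$ covers this case with no extra work.

\subsection{The Coefficients}

No moment condition on $\va$ is stated in \cite{anden-singer}.
Let us discard any source that is identically zero.
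By \eqref{eq:cond-spectrum}, the covariance in Theorem \ref{theorem} then exists at all frequencies only if $\expect\|\va\|^4<\infty$.
The stated rate forces the rest of our assumption:

\begin{proposition}
Consider the model of Section \ref{sec:factor} with all $\psi_l\ne0$, assuming only $\expect\|\va\|^4<\infty$.
If $\expect|\epsilon_2[\vk,\vk]| = O(n^{-1/2}+N^{-1/2})$ uniformly in $\vk\in M_{N,+}^d$, then $\expect\|\va\|^8<\infty$.
\end{proposition}

\begin{proof}
The hypothesis and \eqref{eq:mumu} give \eqref{eq:C} for $\vk_1=\vk_2=\vk$.
Replace the periodograms by copies of $Q$ and take the conditional expectation given $\va_1,\ldots,\va_n$, which does not increase the $L^1$ norm.
By \eqref{eq:Q-moments},
\[
\expect\Big|\frac1n\sum_{s=1}^n P_{\Xf_s|\va_s}(\vk/N)^2 - \expect p_\vk^2\Big| = O(n^{-1/2}+N^{-1/2}).
\]
Fix $l$ and choose a rational $\vxi$ with $P_{\Zf_l}(\vxi)>0$.
Let $N\to\infty$ with $N\vxi\in\Integer^d$ and $\vk\equiv\pm N\vxi$.
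The i.i.d.\ centered variables
\[
T_s = P_{\Xf_s|\va_s}(\vxi)^2 - \expect\big[P_{\Xf|\va}(\vxi)^2\big]
\]
then satisfy $\expect|T_1+\cdots+T_n| = O(n^{1/2})$.

The Marcinkiewicz--Zygmund inequality \cite[\S 10.3]{chow-teicher} states that $\expect(\sum_s T_s^2)^{1/2}\le K\,\expect|\sum_s T_s|$ for independent centered integrable variables, with an absolute constant $K$.
Hence $\expect(n^{-1}\sum_{s\le n} T_s^2)^{1/2}$ is bounded in $n$.
The strong law of large numbers and Fatou's lemma give $\expect T_1^2<\infty$.
Since $P_{\Xf|\va}(\vxi)\ge a_l^2P_{\Zf_l}(\vxi)$, it follows that $\expect a_l^8<\infty$.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

We have derived the error bound of And\'en and Singer from a boundary count and the expansion of a square.
Once the diagonal part of the periodogram is replaced by the power spectrum, the cross terms account for both the correction factor $1+\delta$ and the sampling rate.
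The argument is the same in every dimension and for any number of sources.
It uses four moments of the white noise, and only those moments of the coefficients that the conclusion itself requires.

\end{document}
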